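# RESEAT: Beating 1 − 1/e by Order log log Z / log Z in Edge Association With Equally Shared Servers of Capacity Z

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated synergy learning (FSyL), devices offload model layers to edge servers, and each server divides its resources among at most $Z$ devices. Every admission therefore lowers the time saved by the devices already admitted. We ask how the cap $Z$ governs the approximability of the total saving, for a fixed deployment and known benefits. Rounding methods from combinatorial auctions give the ratio $1-1/e$. We propose *RESEAT*, a randomized polynomial-time algorithm with ratio $1-1/e+\Omega(\log\log Z/\log Z)$ for all benefits that are nonincreasing in the load, regardless of the numbers of devices and servers. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that this margin is optimal up to a constant factor for every large $Z$. The hardness holds for identical, equally shared servers with arbitrary coverage sets. Unconditionally, the natural linear relaxation has worst-case integrality ratio $1-1/e+\Theta(\log\log Z/\log Z)$.**

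***Index Terms*—Federated synergy learning, edge association, congestion games, randomized rounding, hardness of approximation.**

## I. INTRODUCTION

Edge servers allow weak devices to help train models that they could not train quickly alone. In FSyL, a device computes the first layers of a network and a nearby server computes the rest. The CODEA framework of Fu et al. [1] first deploys the training service and then associates devices with servers in every round. Its association objective is the total time saved relative to local training. Two modeling choices shape this objective: a server is shared equally among its devices, and it admits at most $Z$ of them.

CODEA concentrates on learning the benefits, and its exploitation step solves an integer program. That program is a welfare problem in a congestion game. The connection between such games and combinatorial auctions [2], together with the rounding methods of [3], [4], gives a $(1-1/e)$-approximation. This guarantee makes no use of the cap. Yet for $Z=1$ the problem is a matching problem and can be solved exactly. Two questions follow.

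1) *How much does a bounded capacity improve on $1-1/e$?* For general auctions with fractionally subadditive (XOS) bidders, bundles of size at most $Z$ allow only a polynomially small margin, under the complexity assumptions above (Section V-B). A larger margin must come from the way benefits depend on the load.

2) *How much capacity does a hard instance need?* A server's only decision, beyond a matching, is how crowded to be. It is unclear how many really different choices fit into the loads $1,\dots,Z$.

The same quantity, $\ln Z/\ln\ln Z$, answers both questions. Our contributions are as follows.

- We design *RESEAT*, whose expected benefit is at least $1-1/e+\Omega(\log\log Z/\log Z)$ times the optimum of a linear relaxation. It applies to all known benefits that are nonincreasing in the load (Theorem 1). To our knowledge, no earlier guarantee exceeds $1-1/e$ by an amount depending only on $Z$.
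- Assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out the ratio $1-1/e+73\ln\ln Z/\ln Z$ for every large $Z$. This holds in the equal-sharing model of [1] with arbitrary coverage sets (Theorem 2).
- We prove the same upper bound on the integrality ratio of the relaxation, with no complexity assumption (Theorem 3).

## II. BACKGROUND AND MOTIVATION

### A. Edge Association Preliminary

An associated device avoids computing the offloaded layers. In exchange, it waits for the server and for the transfer of features and gradients. If $k$ devices share the server equally, this wait is $k$ times what the device would face alone. Its saving is thus a decreasing affine function of $k$.

### B. Challenges of Load-Dependent Benefits

1) *Impact of distant loads.* Suppose a server covers one large device with benefit $1-k/10$ at load $k$. It also covers 100 small devices, each with benefit $(1-k/1000)/100$. Serving only the large device saves $0.9$, and so does serving only the small ones. Serving the large device with $j$ small ones saves at most $0.9-0.09j$.

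***Observation 1:*** Classes of devices that prefer very different loads are mutually exclusive options for a server. Each further option multiplies the required capacity.

2) *Impact of nearby loads.* Suppose a server plans for load $k$, and one of its intended devices goes elsewhere. The vacant seat can be given to any device that was planned for a load of at least $k$, and nobody receives less than planned.

***Observation 2:*** Plans of comparable size are not exclusive, because vacancies in one can be filled from another.

***Summary:*** Informally, if sizes within a factor $r$ count as comparable, there are about $\log_r Z$ options. Having few options should yield a margin of about $1/\log_r Z$, and refilling seats should yield $1/\mathrm{poly}(r)$. The two balance at order $\log\log Z/\log Z$. The main obstacle to a proof is correlation: seats might fall vacant only when the replacement devices have also been taken.

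## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Association Benefit Model

There are $M$ devices and $N$ deployed servers. Device $m$ may use the servers in its coverage set $Q_m$. At a server $n\in Q_m$ with load $k$, its benefit is

$$u_{mn}(k)=a_m-k\,c_{mn},\qquad a_m=\frac{|\mathcal D_m|\Phi_m}{f_m},\qquad c_{mn}=|\mathcal D_m|\Big(\frac{\Phi_m}{F_n}+g_{mn}\Big).\tag{1}$$

Here $|\mathcal D_m|$ is the dataset size and $\Phi_m$ is the offloaded work per sample. The speeds of the device and the server are $f_m$ and $F_n$, and $g_{mn}$ is the transfer time per sample at full bandwidth. This is the benefit of [1, Eqs. (4)–(11)], with the processor divided equally, as the bandwidth is there.

Our algorithm needs only that each $u_{mn}(k)$ is a given rational number, nonincreasing in $k$. We call such benefits *monotone*.

### B. Problem Formulation

An *association* consists of disjoint sets $H_n\subseteq\{m:n\in Q_m\}$ with $|H_n|\le Z$, the cap of [1, footnote 4]. Unassociated devices train locally and have benefit zero. The problem is

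$$\mathcal P_Z:\quad \mathrm{OPT}=\max_{(H_n)}\ \sum_n\sum_{m\in H_n}u_{mn}(|H_n|).\tag{2}$$

Throughout, $\kappa=1-1/e$.

### C. Problem Analysis

Once the loads are fixed, $\mathcal P_Z$ is a weighted matching problem. The difficulty lies in choosing the loads. Rounding them independently can leave a device without an offer with probability close to $1/e$, while other devices receive several offers and leave seats empty. We aim to fill those seats.

## IV. DESIGN OF RESEAT

### A. Overview of RESEAT

*RESEAT* solves a linear program, rounds it in three ways, and keeps the best result. Rounding I gains when devices concentrate on few servers or receive offers of unequal worth. Rounding II gains when unlikely plans carry much of the value. In the remaining case, Rounding III gains by refilling seats.

### B. Problem Transformation

Let $k$ range over $1,\dots,\min\{Z,M\}$. Introduce variables $y_{nk}\ge0$, and variables $x_{mnk}\ge 0$ whenever $n\in Q_m$ and $u_{mn}(k)>0$. Define

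$$V=\max\sum_{m,n,k}u_{mn}(k)\,x_{mnk}\tag{3}$$

subject to

$$\sum_k y_{nk}\le1,\qquad x_{mnk}\le y_{nk},\qquad \sum_m x_{mnk}\le k\,y_{nk},\qquad \sum_{n,k}x_{mnk}\le1 .$$

An association gives a feasible solution after its nonpositive terms are dropped, so $V\ge\mathrm{OPT}$.

Fix an optimal solution. If $y_{nk}>0$, the vector $(x_{mnk}/y_{nk})_m$ lies in $[0,1]^M$ and has sum at most $k$. It can therefore be written efficiently as a convex combination of at most $M+1$ indicator vectors of sets of size at most $k$. This gives each server a piecewise constant family of *plans*

$$\tau\in[0,1)\ \longmapsto\ (k_n(\tau),S_n(\tau)),\qquad |S_n(\tau)|\le k_n(\tau).$$

For uniform $\tau$, we have $\Pr[k_n(\tau)=k,\ m\in S_n(\tau)]=x_{mnk}$. Unused probability is given to the plan $(1,\emptyset)$.

Put $x_{mn}=\Pr[m\in S_n(\tau)]$. For each device, add a private dummy server with benefit zero that uses the device's remaining probability. Joining it means training locally. Then

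$$\sum_n x_{mn}=1\quad\text{for every }m.\tag{4}$$

An *offer* is a triple $(m,n,\tau)$ with $m\in S_n(\tau)$. Its *worth* is $u_{mn}(k_n(\tau))\ge0$.

### C. RESEAT Algorithm Design

Let $r$ be the least integer $r\ge2$ with $r^{r^3}>Z$. Then $r^3=(3+o(1))\ln Z/\ln\ln Z$. Set

$$\theta=\frac1{20r^3},\qquad \delta=\frac{\theta}{100},\qquad \eta=\frac1{160r},\qquad \varepsilon=\frac{\eta}{100}.$$

**Definition 1 (Core and Scale).** A pair $(m,n)$, and each of its offers, is *heavy* if $x_{mn}>\delta$. Device $m$ is *regular* if the sum of $x_{mn}$ over its heavy pairs is at most $1/10$. The *core* of a plan is

$$L_n(\tau)=\{m\in S_n(\tau): m\text{ is regular and }x_{mn}\le\delta\}.$$

The plan has *scale* $j\in\{1,\dots,r^3\}$ if $r^{j-1}\le|L_n(\tau)|<r^j$. It has scale $0$ if its core is empty.

Rearrange each server's plans along $[0,1)$ by increasing scale, and within a scale by increasing $k_n$. Each scale then occupies an interval.

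A *paired draw* $(\tau,\tau')$ takes $\tau$ uniform on $[0,1)$ and sets $\tau'=\tau+\xi\bmod 1$, with $\xi$ independent and uniform on $[0,\theta]$. Thus $\tau'$ is uniform. Given either point, the other is uniform on an arc of length $\theta$. With the convention $0/0=0$, define

$$\omega_n(\tau')=\mathbb E\left[\frac{|L_n(\tau)\cap S_n(\tau')|}{|L_n(\tau)|}\ \middle|\ \tau'\right].$$

**Definition 2 (Exceptional Plan).** A point $\tau'$ of positive scale is *exceptional* for server $n$ if either

- it lies at distance less than $\theta$ from the left end of its scale interval, or
- $\omega_n(\tau')>1/4$.

Let $X_n$ be the set of these points. The offers $(m,n,\tau')$ with $\tau'\in X_n$ are also called exceptional.

For $m\in L_n(\tau)$, we have $\Pr[m\in S_n(\tau')\mid\tau]\le\delta/\theta$. Hence $\int\omega_n\le1/100$, and Markov's inequality gives

$$|X_n|\le r^3\theta+4/100<1/10.\tag{5}$$

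The function $\omega_n$ is piecewise linear, so $X_n$ is computable in polynomial time.

**Algorithm 1: RESEAT.**

1. Solve (3), and construct the plans and the sets $X_n$.
2. *Rounding I.* Each server independently draws a uniform $\tau$ and makes the offers of that plan. Each device accepts an offer of greatest worth, if it has any.
3. *Rounding II.* Do the same, but draw $\tau$ with density $9/10+\mathbf 1_{X_n}(\tau)$. By (5), the total mass is at most one. With the remaining probability the server makes no offers.
4. *Rounding III.* Run Algorithm 2.
5. Return the best of the three associations.

**Algorithm 2: Rounding With Reseating.**

1. Each server $n$ independently makes a paired draw $(\tau_n,\tau'_n)$.
2. For each $m\in S_n(\tau_n)$, draw an independent time stamp $T_{mn}$. It has density $e^{-t x_{mn}}$ on $[0,1]$ and equals $\infty$ with the remaining probability. All other stamps are $\infty$.
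3. A device with a finite stamp joins the server that gave it the smallest stamp. All other devices are *free*.
4. Each server becomes *active* independently with probability $\varepsilon$.
5. Consider each active server $n$ whose two plans have the same positive scale and satisfy $k_n(\tau_n)\le k_n(\tau'_n)$. It chooses a uniformly random maximum matching in the complete bipartite graph between a copy of $L_n(\tau_n)$ and a copy of $L_n(\tau'_n)$.
6. For each matched pair $(m,m')$, device $m'$ is *reseated* at $n$ if all of the following hold:
   - $m$ did not join $n$ in Step 3;
   - $m'$ is free;
   - no other active server $i$ has $m'\in S_i(\tau'_i)$.

### D. Theoretical Analysis

**Theorem 1 (Approximation Ratio of RESEAT).** *For every $Z\ge1$ and all monotone benefits, RESEAT runs in polynomial time and returns an association with expected benefit at least*

$$\big(1-1/e+10^{-10}r^{-3}\big)V .$$

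*Its approximation ratio is therefore $1-1/e+\Omega(\log\log Z/\log Z)$.*

Appendix A gives the proof. Taking $Z=M$ removes the cap. Hence welfare in singleton congestion games with $M$ players, player-specific nonincreasing utilities and an option to stay out can be approximated within $1-1/e+\Omega(\log\log M/\log M)$.

## V. TIGHTNESS ANALYSIS

### A. Hardness and Integrality Ratio

**Theorem 2 (Hardness).** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently large fixed $Z$, no randomized polynomial-time algorithm for $\mathcal P_Z$ has expected approximation ratio*

$$1-\frac1e+73\,\frac{\ln\ln Z}{\ln Z}.$$

*This holds even for benefits (1) with identical servers and channels, that is, $u_{mn}(k)=a_m-kc_m$, when coverage sets are arbitrary.*

Appendix B gives the proof. A proof of the UGC [7] was announced in 2026 [8]. Granting it, only the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ remains.

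**Theorem 3 (Integrality Ratio).** *For every sufficiently large $Z$, there is an instance of the form in Theorem 2, with at most $Z$ devices, such that*

$$0<\mathrm{OPT}\le\Big(1-\frac1e+73\,\frac{\ln\ln Z}{\ln Z}\Big)V.$$

Appendix C gives the proof. By Theorems 1 and 3, the worst value of $\mathrm{OPT}/V$ is $1-1/e+\Theta(\log\log Z/\log Z)$.

### B. Comparison With General Auctions

The best benefit that a server can extract from a set of devices is a maximum of additive functions, each supported on at most $Z$ devices. It is thus an XOS valuation with small supports.

This property alone cannot yield Theorem 1. Under the assumptions of Theorem 2, welfare for such valuations cannot be approximated within $1-1/e+CZ^{-1/7}$, for a suitable constant $C$ and large $Z$. The remark at the end of Appendix B proves this. The much larger margin in edge association comes from the ordering of a server's options by load.

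## VI. RELATED WORK

***Association and Load Balancing:*** Fu et al. [1] introduced the formulation studied here and gave a regret bound for learning the benefits. Ganian et al. [15] obtained a 5-approximation and hardness results for makespan in split learning with capacity-limited helpers. Berenbrink et al. [16] studied total delay under load-dependent costs. These works do not address the approximation ratio of the total saving.

***Welfare Maximization:*** The closest earlier work is that of Blumrosen and Dobzinski [2], who related welfare in congestion games to combinatorial auctions. The XOS roundings of Dobzinski and Schapira [3] and Feige [4] then give $1-1/e$, with a margin that vanishes as the number of servers grows. Feige and Vondrák [5] beat $1-1/e$ by a constant for generalized assignment and for submodular bidders with demand queries. The idea of drawing a second tentative set comes from their work. Our time stamps are those of the random-order contention resolution scheme of Lee and Singla [6].

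***Bounded-Parameter Hardness:*** Our reduction starts from a version of Set $k$-Cover [13]. Its hardness follows from Raghavendra's theorem [9] and the pairwise independence method of Austrin and Mossel [10], used without negations as in [11]. The degree reduction follows Trevisan [12]. Buhai et al. [14] recently determined, up to logarithmic factors and under the UGC, the analogous second-order term for bounded-degree Max-Cut.

What is new here is the reseating analysis, the encoding of colors as loads, and the agreement in order of the two resulting bounds.

## VII. DISCUSSION

***Practical Implications:*** The algorithm needs only monotonicity. It therefore also covers partial sharing, nonlinear slowdown and hard deadlines. The hard instances use devices whose preferred loads span many orders of magnitude.

***Limitations and Future Directions:*** The results are asymptotic. The constant in Theorem 1 is not optimized and gives no measurable gain at practical capacities, and we report no experiments. The leading constant of the margin remains open. We assume known benefits and a fixed deployment, and the hardness result does not cover geometrically restricted coverage.

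## VIII. CONCLUSION

For a fixed deployment with known benefits, a cap of $Z$ devices per server allows an approximation ratio of $1-1/e+\Omega(\log\log Z/\log Z)$. The order of this margin is optimal for the natural relaxation. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is optimal for all polynomial-time algorithms.

## APPENDIX A: PROOF OF THEOREM 1

Measure offers by Lebesgue measure in $\tau$, summed over servers. By (4), the offers to device $m$ form a probability space $\mathcal O_m$. Let $U_m$ be the worth of a random offer from $\mathcal O_m$, and put

$$\ell_m=\mathbb E U_m,\qquad \Delta=\sum_m\mathbb E|U_m-\ell_m|.$$

Then $V=\sum_m\ell_m$. For a set $A$ of offers, let $w(A)$ be the integral of the worth over $A$, and let $\bar w(A)=\sum_m\ell_m|A\cap\mathcal O_m|$. Then

$$|w(A)-\bar w(A)|\le\Delta.\tag{6}$$

Let $\mathcal H$ and $\mathcal X$ be the sets of heavy and exceptional offers.

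In Roundings I and II, a server's actual load is at most its planned load. By monotonicity, each accepted offer delivers at least its worth. We repeatedly use the concavity bound $1-e^{-bs}\ge(1-e^{-b})s$ for $b\ge0$ and $s\in[0,1]$.

### A. The First Two Roundings

**Lemma 1.** *Rounding I has expected benefit at least $\kappa V+\max\{\Delta/14,\ \delta\,w(\mathcal H)/7\}$.*

*Proof.* Fix $m$ and $t\ge0$. Let $p_n\le x_{mn}$ be the probability that $n$ makes $m$ an offer of worth greater than $t$. Put $s=\sum_np_n=\Pr[U_m>t]$ and $\sigma=\sum_np_n^2\le1$.

Since $\ln(1-p)\le-p-p^2/2$, device $m$ receives such an offer with probability at least

$$1-e^{-s-\sigma/2}=(1-e^{-s})+e^{-s}(1-e^{-\sigma/2}).$$

The function $1-e^{-s}-\kappa s-s(1-s)/(2e)$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative. Both $1/(2e)$ and $(1-e^{-1/2})/e$ exceed $1/7$. The probability is therefore at least

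$$\kappa s+\tfrac17\big(s(1-s)+\sigma\big).\tag{7}$$

We integrate (7) over $t$ and sum over $m$. The first term gives $\kappa V$. We bound the second in two ways.

First, if $U'_m$ is an independent copy of $U_m$, then

$$\int_0^\infty s(1-s)\,dt=\tfrac12\mathbb E|U_m-U'_m|\ge\tfrac12\mathbb E|U_m-\ell_m|.$$

This gives $\Delta/14$.

Second, (4) implies $\sum_np_n(x_{mn}-p_n)\le s(1-s)$. Hence

$$s(1-s)+\sigma\ge\sum_np_nx_{mn}\ge\delta\sum_{n:\,(m,n)\text{ heavy}}p_n .$$

This gives $\delta\,w(\mathcal H)/7$. ∎

**Lemma 2.** *If $w(\mathcal X)\ge V/3$, then Rounding II has expected benefit at least $(\kappa+1/100)V$.*

*Proof.* Fix $m$ and $t$, and let $s$ be as above. Let $s_X\le s$ be the measure of the exceptional offers to $m$ of worth greater than $t$. An offer of worth greater than $t$ arrives with probability at least

$$1-e^{-0.9s-s_X}=(1-e^{-0.9s})+e^{-0.9s}(1-e^{-s_X})\ge\kappa\,(0.9s+s_X/e).$$

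Integrating and summing gives $\kappa(0.9V+w(\mathcal X)/e)$. This suffices because $\kappa\,(1/(3e)-0.1)>0.01$. ∎

### B. Feasibility of Reseating

**Lemma 3.** *Algorithm 2 returns an association. A device that joins $n$ in Step 3 receives at least the worth of $(m,n,\tau_n)$, and a device $m'$ reseated at $n$ receives at least the worth of $(m',n,\tau'_n)$. The expected total worth of the offers accepted in Step 3 is $\kappa V$.*

*Proof.* The last two conditions of Step 6 ensure that no device joins two servers. Each device reseated at $n$ replaces a distinct member of $S_n(\tau_n)$ that did not join $n$. The final load is thus at most $k_n(\tau_n)$. If any device is reseated at $n$, then also $k_n(\tau_n)\le k_n(\tau'_n)$. Monotonicity gives both benefit bounds.

For $t\in[0,1]$, without conditioning on $\tau_i$,

$$\Pr[T_{mi}\le t]=x_{mi}\int_0^te^{-s x_{mi}}\,ds=1-e^{-t x_{mi}}.\tag{8}$$

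Condition on $\tau_n$, and let $m\in S_n(\tau_n)$. By (4) and independence across servers, $m$ joins $n$ with probability

$$\int_0^1e^{-t x_{mn}}e^{-t(1-x_{mn})}\,dt=\kappa .$$

Integrating over all offers gives $\kappa V$. ∎

### C. Controlling Correlations

For devices $m$ and $m'$, define, with $\tau$ uniform,

$$d(m,m')=\sum_i\Pr[m\in S_i(\tau),\ m'\notin S_i(\tau)].$$

By (4), this equals $1-\sum_i\Pr[m,m'\in S_i(\tau)]$, so $d$ is symmetric. For a regular device $m'$, let

$$B_{m'}=\{m\text{ regular}: d(m,m')\le\eta\}.$$

This set contains $m'$. Its members are the regular devices whose offers nearly coincide with those of $m'$. We will show that they make up only part of a nearby core, so that vacancies elsewhere in that core can be used.

An offer $(m',n,\tau')$ to a regular device is *representative* if

$$|B_{m'}\setminus S_n(\tau')|\le20\eta|B_{m'}|\quad\text{and}\quad|B_{m'}\setminus L_n(\tau')|\le\tfrac12|B_{m'}|.\tag{9}$$

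It is *useful* if it is representative, is not exceptional, and has $m'\in L_n(\tau')$. Let $\mathcal U$ be the set of useful offers.

**Lemma 4.** *If $\Delta\le V/200$, $w(\mathcal H)\le V/200$ and $w(\mathcal X)\le V/3$, then $w(\mathcal U)\ge V/4$.*

*Proof.* By (6), $\bar w(\mathcal H)\le V/100$. Each irregular device has heavy offers of measure greater than $1/10$. So the set of all offers to irregular devices has $\bar w$-value at most $V/10$.

Now fix a regular $m'$, and draw $(m',n,\tau')$ from $\mathcal O_{m'}$. For each $m\in B_{m'}$,

$$\Pr[m\notin S_n(\tau')]=d(m',m)\le\eta,\qquad \Pr[m\in S_n(\tau')\setminus L_n(\tau')]\le1/10 .$$

The second bound holds because $m$ is regular, so the event requires $(m,n)$ to be heavy. We have $\eta+1/10\le1/8$. By Markov's inequality, the two conditions in (9) fail with probabilities at most $1/20$ and $1/4$.

Thus the offers that are heavy, made to irregular devices, or not representative have total $\bar w$-value at most

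$$(0.01+0.1+0.05+0.25)V=0.41V.$$

By (6), their worth is at most $0.415V$. Every other offer is useful or exceptional. Hence $w(\mathcal U)\ge(0.585-1/3)V\ge V/4$. ∎

**Lemma 5.** *Let $(m',n,\tau')$ be useful. Conditioned on $\tau'_n=\tau'$, device $m'$ is reseated at $n$ with probability at least $2\varepsilon^2/(5r)$.*

*Proof.* Write $B=B_{m'}$. The point $\tau'$ has positive scale and is not exceptional. So $\tau_n$ is uniform on $[\tau'-\theta,\tau']$, which lies within the scale interval of $\tau'$. For every $\tau$ in this window,

$$k_n(\tau)\le k_n(\tau'),\qquad L_n(\tau)\ne\emptyset,\qquad |L_n(\tau')|\le r|L_n(\tau)|.$$

*Step 1: Many seats belong to devices outside $B$.* The second condition in (9) gives $|B|\le2|L_n(\tau')|$. The first then gives

$$|B\setminus S_n(\tau')|\le40\eta r|L_n(\tau)|=\tfrac14|L_n(\tau)|.$$

Consequently,

$$|L_n(\tau)\cap B|\le|L_n(\tau)\cap S_n(\tau')|+\tfrac14|L_n(\tau)|.$$

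We also have $\omega_n(\tau')\le1/4$. Since $m'\in L_n(\tau')$, we have $\Pr[m'\in S_n(\tau_n)\mid\tau']\le\delta/\theta=1/100$. Therefore

$$\mathbb E\left[\mathbf 1\{m'\notin S_n(\tau_n)\}\frac{|L_n(\tau_n)\setminus B|}{|L_n(\tau_n)|}\ \middle|\ \tau'\right]\ge1-\frac14-\frac14-\frac1{100}>\frac25.\tag{10}$$

*Step 2: Such a seat can fall vacant while $m'$ is free.* Condition further on $\tau_n=\tau$ with $m'\notin S_n(\tau)$, and fix $m\in L_n(\tau)\setminus B$. Since $m$ is regular, $d(m,m')>\eta$.

Let $d_i$ be the $i$-th term of $d(m,m')$. Since $d_n\le x_{mn}\le\delta\le\eta/2$,

$$d':=\sum_{i\ne n}d_i\in[\eta/2,\,1].$$

For $i\ne n$, define the events

$$J_i=\{T_{m'i}=\infty\},\qquad G_i=\{T_{mi}\le1/2\text{ and }m'\notin S_i(\tau_i)\}.$$

Then $G_i\subseteq J_i$, and these pairs of events are independent across servers. By (8), $\Pr[J_i]=e^{-x_{m'i}}$. Also $\Pr[G_i]\ge d_i\int_0^{1/2}e^{-t}dt\ge d_i/3$. Hence

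$$\Pr\Big[\bigcap_{i\ne n}J_i\ \cap\ \bigcup_{i\ne n}G_i\Big]=\prod_{i\ne n}\Pr[J_i]\cdot\Big(1-\prod_{i\ne n}\big(1-\Pr[G_i\mid J_i]\big)\Big)\ge\frac{1-e^{-d'/3}}{e}\ge\frac{d'}{4e}.$$

Independently, $T_{mn}>1/2$ with probability at least $1/2$. When both events occur, $m$ does not join $n$ and $m'$ is free. This has probability at least $\eta/(16e)\ge2\varepsilon$.

The probability that another active server $i$ has $m'\in S_i(\tau'_i)$ is at most $\varepsilon\sum_i x_{m'i}=\varepsilon$. So all three conditions of Step 6 hold for $(m,m')$ with probability at least $\varepsilon$.

*Step 3: Summing over seats.* Given $(\tau,\tau')$, the activity and the matching of $n$ are independent of the events in Step 2. The server is active and matches $m$ with $m'$ with probability

$$\frac{\varepsilon}{\max\{|L_n(\tau)|,|L_n(\tau')|\}}\ge\frac{\varepsilon}{r|L_n(\tau)|}.$$

These events are disjoint for different $m$. Sum over $m\in L_n(\tau)\setminus B$, average over $\tau$, and apply (10). ∎

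### D. Completing the Proof

If $\Delta>V/200$ or $w(\mathcal H)>V/200$, Lemma 1 gives a gain over $\kappa V$ of at least

$$\frac{\delta V}{1400}=\frac{V}{2.8\cdot10^6\,r^3}.$$

If $w(\mathcal X)>V/3$, Lemma 2 gives a gain of at least $V/100$.

Otherwise Lemma 4 applies. Each $\tau'_n$ is uniform, so Lemmas 3 and 5 show that Rounding III gains at least

$$\frac{2\varepsilon^2}{5r}\,w(\mathcal U)\ge\frac{\varepsilon^2V}{10r}=\frac{V}{2.56\cdot10^9\,r^3}.$$

The expected maximum of the three outcomes is at least each of their expectations. In every case the gain exceeds $3\cdot10^{-10}r^{-3}V$. Sampling the continuous variables with polynomially many bits changes the output distribution by at most $10^{-10}r^{-3}$ in total variation, which this slack absorbs. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $q$ be the largest integer with $q^{9q}\le Z$. Then $q=(1+o(1))\ln Z/(9\ln\ln Z)$. We take $Z$ large enough that $q\ge50$ and $8/q\le73\ln\ln Z/\ln Z$.

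### A. A Coloring Problem

A *weighted hypergraph* $\mathcal G$ is a distribution on nonempty sets $h$ of at most $q$ vertices. Define

$$\mathrm{val}(\mathcal G)=\max_\chi\ \mathbb E_h\,|\chi(h)|/q,$$

where $\chi$ ranges over colorings of the vertices with the colors $0,\dots,q-1$.

We use the following theorem of Raghavendra [9].

*Fix a payoff function $P$ of finite arity over a finite alphabet, with values in $[0,1]$. Suppose an instance of maximizing the average of $P$ over weighted tuples of variables has basic SDP value at least $c$ and optimum at most $s$. Assuming the UGC, for every $\gamma>0$ it is NP-hard to distinguish instances with the same payoff function and optimum at least $c-\gamma$ from those with optimum at most $s+\gamma$.*

The basic SDP gives each tuple a distribution on local assignments and each variable–value pair a vector. The inner products of the vectors must agree with the single and pairwise marginals of the local distributions.

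**Lemma 6.** *The uniform distribution $\mathcal G_0$ on the $q$-subsets of $q^3$ vertices has $\mathrm{val}(\mathcal G_0)\le\kappa+1/q$. Assuming the UGC, it is NP-hard to distinguish $\mathrm{val}(\mathcal G)\ge1-2/q$ from $\mathrm{val}(\mathcal G)\le\kappa+2/q$.*

*Proof.* Consider a coloring with color frequencies $\phi_i$. If $q$ vertices are sampled with replacement, concavity bounds the expected fraction of colors seen by

$$\frac1q\sum_i\big(1-(1-\phi_i)^q\big)\le1-(1-1/q)^q\le\kappa+\frac1{eq}.$$

Sampling without replacement changes this by at most $\binom q2/q^3\le1/(2q)$. This proves the first claim.

Let $P$ be the number of distinct entries of a $q$-tuple, divided by $q$. Give each edge of $\mathcal G_0$ the following local distribution. With probability $1/q$, all its vertices receive one uniformly random color. Otherwise they receive a uniformly random permutation of the colors.

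Any two vertices of the edge take any prescribed pair of colors with probability $1/q^2$. These are the pairwise marginals of a fully independent uniform coloring. The indicator variables of that coloring, viewed as vectors in $L^2$, therefore complete an SDP solution. Its value is at least $1-1/q$.

Apply Raghavendra's theorem with $\gamma=1/q$, and replace each tuple by its set of variables. ∎

### B. Degree Reduction

For an unweighted hypergraph, possibly with repeated edges, put $W=\max_\chi\sum_h|\chi(h)|$.

**Lemma 7.** *Let $\mathcal G$ have $\nu$ vertices, and put $E_0=q^4\nu$ and $D=q^7$. A randomized polynomial-time procedure produces an unweighted hypergraph with maximum degree at most $D$ and no isolated vertices. Each of its edges has the size of some edge of $\mathcal G$. With probability at least $2/3$, it has between $(1-1/q)E_0$ and $E_0$ edges, and*

$$\mathrm{val}(\mathcal G)-\frac2q\le\frac{W}{qE_0}\le\mathrm{val}(\mathcal G)+\frac1q .$$

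*Proof.* Replace each vertex $v$ by $\lceil\nu\Pr[v\in h]\rceil$ copies. There are at most $(q+1)\nu$ copies in total. Sample $E_0$ edges independently, each by drawing $h$ from $\mathcal G$ and replacing each of its vertices by an independent uniform copy.

Fix a coloring of the copies. It induces a random coloring of $\mathcal G$, in which each vertex takes the color of an independent uniform copy. So the expected fraction of colors on a sampled edge is at most $\mathrm{val}(\mathcal G)$. Equality holds when all copies inherit an optimal coloring.

By Hoeffding's inequality and a union bound, the empirical averages of all colorings are within $1/q$ of their expectations, except with probability

$$2q^{(q+1)\nu}e^{-2q^2\nu}\le2e^{-q^2}.$$

Delete every edge containing a copy of degree greater than $D$, and then delete isolated vertices. A given copy lies in a sampled edge with probability at most $1/\nu$. So, given one edge, each of its vertices lies in at most $q^4$ other edges in expectation.

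By Markov's inequality and a union bound, that edge is deleted with probability at most $q\cdot q^4/D=q^{-2}$. Hence more than $E_0/q$ edges are deleted with probability at most $1/q$. Deleting at most $E_0/q$ edges lowers $W/(qE_0)$ by at most $1/q$. ∎

### C. Encoding Colors as Loads

Take an output of Lemma 7. Put $K=q^2D=q^9$ and $\lambda_i=qDK^i$.

Create one server for each vertex. For each edge $h$ and each color $i$, create a group of $K^i$ devices of *class* $i$. These devices are covered exactly by the servers in $h$, and their benefit is

$$u(k)=K^{-i}(1-k/\lambda_i).\tag{11}$$

This has the form (1) with identical servers and channels. Up to a common unit of time, the dataset size $K^{2(q-1-i)}$ produces the required slope, and a suitable speed $f_m$ produces the required intercept. For fixed $Z$, the instance has polynomial size.

**Lemma 8.** *This instance satisfies $(1-1/q)W\le\mathrm{OPT}\le W+E_0$.*

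*Proof.* Take an optimal coloring $\chi$. For each edge $h$ and each $i\in\chi(h)$, send the group $(h,i)$ to one vertex of $h$ with color $i$. A server of color $i$ then has load at most $DK^i\le q^{9q-2}\le Z$. By (11), each served group saves at least $1-1/q$. This proves the lower bound.

For the upper bound, take any association. Give a server with load $k$ the least color $i$ such that $k<\lambda_i$. If there is none, all its devices have nonpositive benefit, and we color it arbitrarily. Call the coloring $\chi$.

Consider a server of color $i$ with $k<\lambda_i$. Its devices of classes below $i$ have nonpositive benefit. Its devices of classes above $i$ save in total at most

$$\lambda_iK^{-i-1}=qD/K=1/q.$$

There are at most $qE_0$ servers, so all these contributions sum to at most $E_0$.

It remains to count devices whose class equals the color of their server. Those in a group $(h,i)$ save at most $1$ in total, and they exist only if $i\in\chi(h)$. They contribute at most $W$. ∎

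### D. Completing the Proof

Combine Lemmas 6–8. With probability at least $2/3$, the two cases of Lemma 6 give, respectively,

$$\frac{\mathrm{OPT}}{qE_0}\ge1-\frac5q\qquad\text{and}\qquad\frac{\mathrm{OPT}}{qE_0}\le\kappa+\frac4q .$$

For $q\ge50$, we have $(\kappa+8/q)(1-5/q)>\kappa+4/q$.

Suppose an algorithm has expected ratio at least $\kappa+8/q$. Its benefit never exceeds OPT. In the first case it therefore exceeds $(\kappa+4/q)\,qE_0$ with probability bounded below by a positive constant depending only on $q$. In the second case it never does. Repetition distinguishes the cases and places NP in BPP. ∎

*Remark (the claim in Section V-B).* Instead of the groups, create one item $(h,i)$ for each edge and color. Let vertex $v$ value a bundle $A$ at

$$\max_i\,|\{(h,i)\in A:v\in h\}|.$$

This is an XOS valuation with supports of size at most $q^7$, and the optimal welfare is exactly $W$. Lemmas 6 and 7 give a gap between $1-4/q$ and $\kappa+3/q$. Taking $q=\lfloor Z^{1/7}\rfloor$ proves the claim.

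## APPENDIX C: PROOF OF THEOREM 3

Choose $q$ as in Appendix B. Apply Lemma 7 to $\mathcal G_0$, fix a successful outcome, and build the instance (11). Here $E_0=q^7$, so there are at most $2q^7K^{q-1}\le Z$ devices. Lemmas 6–8 give

$$0<\mathrm{OPT}\le(\kappa+3/q)\,qE_0 .$$

Let each server $v$ choose each class $i$ with probability $1/q$. It offers seats to all class-$i$ devices that it covers, with planned load $\deg(v)K^i\le DK^i$. Every edge has exactly $q$ vertices, so every device has total offer probability one. This is a feasible solution of (3).

Each group contributes at least $1-1/q$, and there are at least $(1-1/q)\,qE_0$ groups. Hence $V\ge(1-1/q)^2qE_0$, and

$$\frac{\mathrm{OPT}}{V}\le\frac{\kappa+3/q}{(1-1/q)^2}\le\kappa+\frac8q\le\kappa+73\,\frac{\ln\ln Z}{\ln Z}.\qquad∎$$
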